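\documentclass[reprint,aps,pra]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tail}{tail}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ENM}{\rho^{\mathrm{ENM}}_N}
\newcommand{\DT}{\Delta^{\mathrm{T}}}
\newcommand{\DHS}{\Delta^{\mathrm{HS}}}
\newcommand{\DIF}{\Delta^{\mathrm{IF}}}
\newcommand{\GHZ}{\rho_{\mathrm{GHZ}}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}

\title{Sharp precision limits for quantum tomography\\ under setting-dependent single-qubit calibration errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The statistical error of quantum state tomography vanishes as data accumulate, but the error caused by imperfect calibration does not. We determine this remaining error for $k$ qubits, in the worst case and up to universal constants. Each single-qubit measurement is known to within a tolerance $\theta$, and its deviation may depend on the settings of all the qubits. For states of rank at most $r$, the best trace-distance precision that projective single-qubit measurements can guarantee is of order $\min\{1,k\theta\sqrt r\}$. This holds with arbitrary axes, with adaptivity between copies, and with unlimited data. Tomography of general states by such measurements therefore needs $\theta\lesssim 2^{-k/2}/k$. Pauli measurements with the projected least squares estimator attain the limit. In contrast, one fixed four-outcome measurement per qubit, with the same tolerance, attains the order $k\theta$ for all states. Pauli data also determine the distance from a target of rank $s$ to within order $k\theta\sqrt s$, whatever state was prepared. Exponential lower bounds persist for purely misaligned axes and for feed-forward protocols. They also hold for any fixed family of $2^{O(k)}$ Clifford measurements whose readout errors may be correlated on a sufficiently large constant number of bits.
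\end{abstract}

\maketitle

\section{Introduction}

An experimental result comes with two uncertainties. The statistical one can be reduced by repeating the experiment. The systematic one is fixed by how well the apparatus is known, and it decides what a very long experiment can establish.

In quantum state tomography there are three states to compare: a target $\rho_*$, the state $\rho$ that is actually prepared, and an estimate computed from $N$ measured copies. Sugiyama, Turner and Murao \cite{STM} gave an explicit confidence level for the distance between the last two. Their estimator projects the linear least squares estimate onto the state space. They called it the extended norm-minimization (ENM) estimator, and it is now also known as projected least squares. The statistical side of this problem has since been studied closely \cite{GKKT,dGK,ADLY1}. For $k$ qubits measured one at a time, $O(10^k/\delta^2)$ copies suffice for precision $\delta$ in trace distance, and this is optimal up to a factor $\sqrt k$ \cite{ADLY2}.

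The systematic side is less well understood. Appendix C of \cite{STM} considers measurements that are known only to lie in a given set, for example within half a degree of their nominal axes. It adds to the error threshold a term defined by a maximization over that set. It does not say how large the term is, or whether another protocol could make it smaller.

Several works address related questions. In \cite{Rosset}, misaligned bases were shown to degrade reconstructed fidelities and entanglement witnesses. In \cite{Moroder,Langford,vEBK}, tests were developed that detect systematic errors or drift through inconsistencies in the data. These works do not determine the best precision over all protocols. In \cite{Brieger}, the bias of classical shadows under gate-dependent noise was bounded and was shown to be exponentially large for some noise models. This concerns particular estimators, so it leaves open whether better data processing removes the bias. In \cite{ABCL}, the optimal error of non-adaptive single-copy tomography was found to be of order $\gamma\sqrt r$ for rank $r$, when an adversary rewrites a fraction $\gamma$ of the outcomes. Data hiding \cite{LW} similarly limits local measurements if the outcome distribution may be perturbed arbitrarily. Such perturbations have $2^k-1$ free parameters per setting. Miscalibrated single-qubit devices have only $O(k)$, so one might hope that a sufficiently overcomplete set of settings exposes them.

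Here we show that it does not, and we determine the resulting limit up to universal constants for all three loss functions of \cite{STM}. We construct nearly orthogonal states that have \emph{exactly} the same statistics in \emph{every} product basis once exponentially small, setting-dependent single-qubit errors are allowed. We prove that the ENM estimator with Pauli measurements matches the resulting lower bound. We also show that a fixed non-projective measurement on each qubit, of the kind used in \cite{REK,Stricker}, is exponentially more robust than every projective single-qubit protocol. To our knowledge, neither the limit nor this separation was known.

\section{Preliminaries}

We consider $k$ qubits and put $d=2^k$. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$. The Pauli matrices are $\bm\sigma=(\sigma_1,\sigma_2,\sigma_3)$, and $\sigma_0=I$. The projector onto $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$ is $\GHZ$. The loss functions are
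\begin{align}
\DHS(\rho',\rho)&=\|\rho'-\rho\|_2/\sqrt2,\\
\DT(\rho',\rho)&=\|\rho'-\rho\|_1/2,\\
\DIF(\rho',\rho)&=1-\|\sqrt{\rho'}\sqrt{\rho}\|_1^2 .
\end{align}
Each is at most one on states. We use that $\DIF\le2\DT$ and that $\sqrt{\DIF}$ is a metric \cite{GLN}. We write $\tail_s(\rho)$ for the sum of all but the $s$ largest eigenvalues of $\rho$.

A \emph{setting} is a list of $k$ single-qubit positive operator-valued measures (POVMs), one for each qubit. Two single-qubit POVMs $\{E_z\}$ and $\{E'_z\}$ are \emph{$\theta$-close} if
\begin{equation}
\sum_z|\Tr[\omega(E'_z-E_z)]|\le\theta
\end{equation}
for every qubit state $\omega$. Throughout, $0<\theta\le1$. An \emph{error map of size $\theta$} is a measurable rule that replaces each of the $k$ POVMs in a setting by a $\theta$-close one. The rule is unknown and is the same for all copies. The implemented measurement is always a tensor product. However, the error on one qubit may depend on the whole setting, as it can with crosstalk between control signals or with optical elements that are repositioned for each setting.

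A setting is \emph{projective} if its effects are $(I+z\,\bm n_j\cdot\bm\sigma)/2$, with $z=\pm1$ and unit vectors $\bm n_j$. The implemented effects are then $(I+zA_j)/2$, and closeness means
\begin{equation}
\|A_j-\bm n_j\cdot\bm\sigma\|\le\theta . \label{eq:close}
\end{equation}
An error map is a \emph{pure misalignment} if every $A_j$ equals $\bm n'_j\cdot\bm\sigma$ for a unit vector $\bm n_j'$ at an angle of at most $\theta$ from $\bm n_j$.

A \emph{protocol} measures finitely many copies of $\rho$ and outputs a state. The setting for each copy may be chosen at random and may depend on all earlier outcomes. The protocol is projective if all its settings are. It knows nothing about the error map except its size, so $\theta$ is the uncertainty left after any calibration.

The \emph{floor} of a class of protocols, for a loss $\Delta$ and rank $r$, is the infimum of the numbers $\delta$ with the following property. Some protocol in the class has loss at most $\delta$ with probability at least $2/3$, for every state of rank at most $r$ and every error map of size $\theta$. There is no bound on the number of copies. All our bounds remain valid if $2/3$ is replaced by any number in $(1/2,1)$.

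\section{Results}

Our main result determines the floors $\xi^{\mathrm T}$, $\xi^{\mathrm{IF}}$ and $\xi^{\mathrm{HS}}$ of the class of all projective protocols.

\begin{theorem}[Floor of projective tomography]\label{th:floor}
Let $1\le r\le2^k$ and $\mu_r=\min\{1,k\theta\sqrt r\}$. Then
\begin{align}
\mu_r/13&\le\xi^{\mathrm T}\le3\mu_r,\\
\mu_r/25&\le\xi^{\mathrm{IF}}\le6\mu_r\qquad(r\ge2),\\
\mu_1/3&\le\xi^{\mathrm{HS}}\le3\mu_1 .
\end{align}
\end{theorem}

The standard scheme attains the upper bounds. Measure each Pauli setting $b\in\{1,2,3\}^k$ on $N/3^k$ copies. The linear least squares estimate is
\begin{equation}
L_N=\frac1N\sum_{\text{copies}}\ \bigotimes_{j=1}^k\frac{I+3z_j\sigma_{b_j}}2, \label{eq:L}
\end{equation}
where $z_j$ is the outcome on qubit $j$. The ENM estimate $\ENM$ is the state nearest to $L_N$ in $\|\cdot\|_2$. For $0<\alpha<1$ put
\begin{align}
\beta&=(1+\sqrt3\,\theta)^k-1,\\
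\delta_N&=\sqrt{5^k/N}\,\bigl(1+\sqrt{2\ln(1/\alpha)}\bigr).
\end{align}

\begin{theorem}[Guarantee for the ENM estimator]\label{th:enm}
For every state and every error map of size $\theta$, the Pauli scheme gives
\begin{equation}
\|\ENM-\rho\|_2\le\beta+\delta_N \label{eq:hs}
\end{equation}
with probability at least $1-\alpha$. On this event, for every $s$,
\begin{multline}
\DT(\ENM,\rho)\le\sqrt s\,(\beta+\delta_N)\\
+\min\{\tail_s(\rho),\tail_s(\ENM)\}. \label{eq:tail}
\end{multline}
\end{theorem}

The estimator uses neither $\theta$ nor $r$. With $\tail_s(\ENM)$, the bound (\ref{eq:tail}) can be evaluated from the data without any assumption on the rank.

Now let $\bm v_1,\dots,\bm v_4$ be unit vectors forming a regular tetrahedron, and measure $\{(I+\bm v_z\cdot\bm\sigma)/4\}_{z=1}^4$ on every qubit of every copy. Define $L_N$ and $\ENM$ as before, with $\bm v_{z_j}\cdot\bm\sigma$ in place of $z_j\sigma_{b_j}$.

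\begin{theorem}[Non-projective measurements]\label{th:sic}
For every state and every error map of size $\theta$, the tetrahedral scheme gives
\begin{equation}
\DT(\ENM,\rho)\le(1+6\theta)^k-1+\sqrt d\,\delta_N
\end{equation}
with probability at least $1-\alpha$. For every $r$, the trace-distance floor of the class of all single-qubit protocols lies between $\mu_1/3$ and $9\mu_1$.
\end{theorem}

For general states and small $\theta$, the floors in Theorems \ref{th:floor} and \ref{th:sic} differ by a factor of order $2^{k/2}$. The statistical term is of order $\sqrt{10^k/N}$ in both schemes.

We outline the argument, which is given in full in Appendix \ref{app:main}. For the lower bound we use states whose only off-diagonal entries connect a bit string with its complement. In any product basis, these entries affect just one number, the mean of the product of all $k$ outcomes. We mix a GHZ state with one of two orthogonal states of large rank. We choose the signs of their entries by the Rudin--Shapiro construction \cite{Rudin}, so that they contribute only $O(r^{-1/2})$ to this number, uniformly in the axes. A rotation and dephasing of size $\theta$ on each qubit changes the GHZ contribution by order $k\theta$. For $k\theta\gtrsim r^{-1/2}$ this cancels the other contribution exactly. For the upper bound, we show that an error on a set of qubits mixes only Pauli coefficients that agree outside the set. This bounds the bias in the Frobenius norm with no factor of the dimension.

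\section{Analysis}

We first consider the precision of preparation, $\DT(\rho_*,\rho)$. In \cite{STM} it is bounded through the triangle inequality and a guarantee on $\DT(\ENM,\rho)$ that is uniform in $\rho$. By Theorem \ref{th:floor}, this route incurs a systematic term of order $\min\{1,k\theta2^{k/2}\}$. For targets of low rank, the same data give much more.

\begin{corollary}[Precision of preparation]\label{cor}
On the event (\ref{eq:hs}), every target $\rho_*$ of rank at most $s$ satisfies
\begin{equation}
|\DT(\rho_*,\rho)-\DT(\rho_*,\ENM)|\le\sqrt s\,(\beta+\delta_N),
\end{equation}
whatever the rank of $\rho$. Conversely, for each $s\le2^k$ there is a target of rank at most $s$ for which no projective protocol can guarantee an estimate of $\DT(\rho_*,\rho)$ with error below $\mu_s/13$.
\end{corollary}

Thus a tolerance $\theta\ll1/k$ suffices to measure how far the prepared state is from any pure target. Identifying the noise responsible for that distance can require a tolerance that is exponentially smaller.

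The effect is visible at modest sizes. For the Pauli scheme with pure misalignment and $k\theta<\pi/2$, Appendix \ref{app:var} gives two indistinguishable states at trace distance
\begin{equation}
p=\frac{x}{1+x},\qquad x=2^{k/2-1}\sin k\theta . \label{eq:num}
\end{equation}
Both produce exactly the statistics that perfect measurements would give for $(1-p)\GHZ+pI/d$, a GHZ state with white noise. No consistency test on these data can therefore reveal the error. For the half-degree tolerance used as an example in \cite{STM}, the values are
\begin{center}
\begin{tabular}{c|cccccc}
$k$ & 4 & 6 & 8 & 10 & 12 & 16\\ \hline
$p$ & 0.07 & 0.17 & 0.36 & 0.58 & 0.77 & 0.95
\end{tabular}
\end{center}

Next we ask which assumptions the exponential growth depends on. A protocol has \emph{feed-forward} if, within one copy, it may choose the next qubit and its axis from the outcomes seen so far. An error map on projective settings has \emph{range $\ell$} if each $A_j$ depends only on the axes of a fixed set of at most $\ell$ qubits that contains $j$.

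\begin{theorem}[Stronger protocols and weaker errors]\label{th:var}
The following bounds hold for trace-distance floors.
\begin{enumerate}
\item[(a)] For projective protocols with feed-forward and $r\ge2$, the floor is at least $\min\{1,\theta\sqrt r\}/13$. This holds even if only the last qubit measured in each copy has an error.
\item[(b)] Let $0\le m<k$. Suppose that the first $m$ qubits are always measured projectively and the others by arbitrary single-qubit POVMs. For $r=2^k$ the floor is at least $\min\{1,(k-m)\theta2^{m/2}\}/13$.
\item[(c)] For projective protocols, errors of range $\ell\le k$, and $r=2^k$, the floor lies between $\min\{1,k\theta2^{\ell/2}\}/13$ and $3k\theta2^{\ell}$.
\item[(d)] Under pure misalignment, the floor of protocols that use only Pauli settings is at least $\mu_r/13$. The floor of all projective protocols is at least
\[
c\min\{1,(k+1-\log_2r)\,\theta\sqrt r\},
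\]
where $c>0$ is a universal constant.
\end{enumerate}
\end{theorem}

Part (c) shows that crosstalk of bounded range costs only a constant factor. Part (d) matches Theorem \ref{th:floor} up to a constant for Pauli settings, and also for arbitrary axes if, say, $r\le2^{0.99k}$. We have not closed the remaining gaps, which are a factor $k$ in (a), a factor of up to $k$ in (d) near full rank, and the base of the exponential in (c).

In the Pauli scheme the errors need not be chosen maliciously. It is enough that each setting is aligned once, with independent random errors.

\begin{theorem}[Random misalignment]\label{th:rand}
Let $\rho=(\GHZ+I/d)/2$ and $k\theta2^{k/2}\le1/2$. In each Pauli setting, rotate each axis about the third coordinate axis by an independent centered Gaussian angle of variance $\theta^2$, which is fixed for all copies measured in that setting. With probability at least $1-2e^{-k}-e^{-d/128}$, all outcome distributions equal those of perfect measurements on a state $\rho'$ with
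\begin{equation}
\DT(\rho',\rho)\ge\theta\sqrt{k2^k}/16 .
\end{equation}
\end{theorem}

On this event, every estimator that is consistent for perfect measurements converges to $\rho'$.

Finally, entangling Clifford circuits do not by themselves remove the exponential growth, if readout errors may be correlated on a few bits.

\begin{theorem}[Clifford measurements]\label{th:cl}
Fix $J$ measurements, each consisting of a $k$-qubit Clifford unitary followed by readout in the computational basis. Let $\ell\ge1$ and $J<2^{(\ell+1)(k-1)}$. Allow each measurement an unknown error that occurs with probability at most $\theta$ and flips output bits within a set of size at most $\ell$. The set and the distribution of the flips may depend on the measurement. For $r=2^k$, the trace-distance floor of protocols that use only these measurements is at least
\begin{equation}
\tfrac14\min\bigl\{1,\ 2^{-\ell-2}\,\theta\,2^{k/2}J^{-1/(2\ell+2)}\bigr\}.
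\end{equation}
\end{theorem}

For $J\le d^a$ the amplification is at least of order $d^{1/2-a/(2\ell+2)}$. The exponent approaches $1/2$ as the constant $\ell$ grows.

\section{Summary}

We determined, up to universal constants, the worst-case precision of single-qubit tomography under setting-dependent local errors of size $\theta$. In trace distance it is $\min\{1,k\theta\sqrt r\}$ for projective measurements and $\min\{1,k\theta\}$ when non-projective ones are allowed. The ENM estimator attains both values. It also evaluates the precision of preparation with a systematic error that depends on the rank of the target and not on that of the prepared state. The lower bounds concern the worst state, and particular states may be less sensitive. They are realized, however, by noisy GHZ states, which are among the most common subjects of tomographic experiments.

\appendix
\begin{center}{\large\bf Appendix}\end{center}

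Appendix \ref{app:main} proves Theorems \ref{th:floor}--\ref{th:sic} and Corollary \ref{cor}. Appendix \ref{app:var} proves Theorem \ref{th:var} and Eq.~(\ref{eq:num}). Appendices \ref{app:rand} and \ref{app:cl} treat random misalignment and Clifford measurements.

\section{Proofs of Theorems 1--3}\label{app:main}

We use seven lemmas. Lemmas \ref{lem:two}--\ref{lem:ghz} give the lower bounds, and Lemmas \ref{lem:bias} and \ref{lem:stat} give the upper bounds.

First, we record the usual two-point argument. Call two states \emph{confusable} if each can be paired with an allowed error map so that the two outcome distributions agree in every allowed setting.

\begin{lemma}\label{lem:two}
If $\rho$ and $\rho'$ are confusable and have rank at most $r$, the three floors are at least $\DT(\rho,\rho')/2$, $\DHS(\rho,\rho')/2$ and $\DIF(\rho,\rho')/4$, respectively.
\end{lemma}
\textbf{Proof.} By induction on the copies, the record of any protocol has the same distribution in the two cases. If the protocol succeeds with probability above $1/2$ in both, some output has loss at most $\delta$ from both states. Apply the triangle inequality to $\DT$, $\DHS$ or $\sqrt{\DIF}$. $\blacksquare$

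\medskip
Second, we describe the states used in the constructions. For $a\in\{0,1\}^k$ let $\bar a$ be its complement, and put $\chi_a(\varphi)=\exp(i\sum_j(-1)^{a_j}\varphi_j)$. Consider
\begin{equation}
\rho=\sum_a\bigl(D_a\kb aa+f_a\kb a{\bar a}\bigr), \label{eq:X}
\end{equation}
with $f_{\bar a}=f_a^*$, $D_a=D_{\bar a}\ge|f_a|$ and $\sum_aD_a=1$. This is a direct sum of positive $2\times2$ blocks, so it is a state. Two such states with the same $D$ have trace distance $\frac12\sum_a|f_a-f'_a|$. We call $F(\varphi)=\sum_af_a\chi_a(\varphi)$ the \emph{signal} of $\rho$.

\begin{lemma}\label{lem:X}
Measure the state (\ref{eq:X}) with
\[
A_j=\cos\vartheta_j\,\sigma_3+t_j\sin\vartheta_j(\cos\varphi_j\,\sigma_1+\sin\varphi_j\,\sigma_2),
\]
where $0\le t_j\le1$. The probability of $z\in\{\pm1\}^k$ is
\begin{equation}
p_D(z,\vartheta)+2^{-k}F(\varphi)\prod_jz_jt_j\sin\vartheta_j , \label{eq:prob}
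\end{equation}
where $p_D$ does not depend on $f$, $t$ or $\varphi$.
\end{lemma}
\textbf{Proof.} The diagonal of $(I+z_jA_j)/2$ depends only on $z_j$ and $\vartheta_j$. Its $(1,0)$ entry is $z_jt_j\sin\vartheta_j\,e^{i\varphi_j}/2$, and its $(0,1)$ entry is the conjugate. Multiply over $j$. $\blacksquare$

\medskip
A nominal projective setting has all $t_j=1$, and we put $\varphi_j=0$ at the poles. To \emph{apply the error $te^{iv}$} to qubit $j$ means to replace $(1,\varphi_j)$ by $(t,\varphi_j+v)$. This changes $A_j$ by at most $|te^{iv}-1|$ in operator norm. For $t=1$ it is a misalignment by an angle of at most $|v|$.

Third, we recall the multilinear form of the Rudin--Shapiro polynomials \cite{Rudin}. For $a\in\{0,1\}^m$ let $c_a=(-1)^{a_1a_2+\dots+a_{m-1}a_m}$, and define
\begin{equation}
g_m(w)=2^{-(m+1)/2}\sum_ac_a\,w_1^{a_1}\cdots w_m^{a_m}.
\end{equation}

\begin{lemma}\label{lem:RS}
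If $|w_1|=\dots=|w_m|=1$, then $|g_m(w)|\le1$.
\end{lemma}
\textbf{Proof.} Let $P_0=Q_0=1$, $P_{i+1}=P_i+w_{i+1}Q_i$ and $Q_{i+1}=P_i-w_{i+1}Q_i$. By induction, $P_m=\sum_ac_aw^a$ and $Q_m=\sum_a(-1)^{a_m}c_aw^a$ for $m\ge1$. The parallelogram law gives $|P_m|^2+|Q_m|^2=2^{m+1}$. $\blacksquare$

\medskip
Fourth, we construct the confusable states. Fix $0\le m\le k-1$ and $0<\varepsilon<1$, and put
\begin{equation}
x=\varepsilon2^{(m-1)/2},\qquad p=x/(1+x). \label{eq:p}
\end{equation}
Extend each $a\in\{0,1\}^m$ to a $k$-bit string by appending zeros. Since $m<k$, the pairs $\{a,\bar a\}$ are disjoint. For complex $u$ with $|u|\le1$ define
\begin{align}
\tau_u&=2^{-m-1}\sum_{a\in\{0,1\}^m}\bigl(\kb aa+\kb{\bar a}{\bar a}\notag\\
&\hspace{22mm}+uc_a\kb a{\bar a}+u^*c_a\kb{\bar a}a\bigr),\\
\rho_u&=(1-p)\GHZ+p\,\tau_u .
\end{align}
All the $\rho_u$ have the form (\ref{eq:X}) with the same diagonal. With $\Phi=\sum_j\varphi_j$, their signals are
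\begin{align}
F_u(\varphi)&=(1-p)\,\mathrm{Re}\bigl[e^{i\Phi}h_u(\varphi)\bigr],\label{eq:F}\\
h_u(\varphi)&=1+u\varepsilon\,g_m(e^{-2i\varphi_1},\dots,e^{-2i\varphi_m}).
\end{align}
For $|u|=1$, the states $\tau_u$ and $\tau_{-u}$ are orthogonal and have rank $2^m$. Hence $\rho_{\pm u}$ have rank at most $2^m+1$, and
\begin{equation}
\DT(\rho_u,\rho_{-u})=p. \label{eq:dist}
\end{equation}
The support of $\tau_1$ contains the GHZ vector, so $\rho_1$ has rank $2^m$. This support has probability $1$ in $\rho_1$ and $1-p$ in $\rho_{-1}$. Monotonicity of the fidelity gives
\begin{equation}
\DIF(\rho_1,\rho_{-1})\ge p. \label{eq:inf}
\end{equation}

\begin{lemma}[Exact cancellation]\label{lem:cancel}
Let $K$ be a set of $\kappa\ge1$ qubits, and let $\varepsilon=1-e^{-\kappa\theta/2}$. For every $|u|\le1$ and every projective setting there are $t\in(0,1]$ and $v\in\mathbb R$ with $|te^{iv}-1|\le\theta$ and the following property. After the error $te^{iv}$ is applied to every qubit in $K$, the outcome distribution of $\rho_u$ is
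\begin{equation}
p_D(z,\vartheta)+2^{-k}(1-p)(1-\varepsilon)\cos\Phi\prod_jz_j\sin\vartheta_j, \label{eq:common}
\end{equation}
which does not depend on $u$. The numbers $t$ and $v$ depend on the setting only through $\varphi_1,\dots,\varphi_m$.
\end{lemma}
\textbf{Proof.} Let $h(v)$ be the value of $h_u$ after $v$ is added to all $\varphi_j$ with $j\in K$. By Lemma \ref{lem:RS}, $|h(v)-1|\le\varepsilon$. Thus $\arg h(v)$ is continuous and has modulus at most $\arcsin\varepsilon$. By the intermediate value theorem there is a $v$ with
\begin{equation}
\kappa v+\arg h(v)=0,\qquad|v|\le\kappa^{-1}\arcsin\varepsilon. \label{eq:v}
\end{equation}
We take the smallest solution, which is a measurable choice. Define $t$ by $t^\kappa=(1-\varepsilon)/|h(v)|\le1$. Then
\begin{equation}
(te^{iv})^\kappa h(v)=1-\varepsilon, \label{eq:key}
\end{equation}
and (\ref{eq:common}) follows from (\ref{eq:prob}) and (\ref{eq:F}).

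Put $\zeta=\ln t+iv$, so that $\kappa\zeta=\ln(1-\varepsilon)-\log h(v)$. The power series of the logarithm gives $|\log h(v)|\le-\ln(1-\varepsilon)=\kappa\theta/2$. Hence $|\zeta|\le\theta$. Since $\mathrm{Re}\,\zeta\le0$, we have $|e^\zeta-1|\le|\zeta|\le\theta$. $\blacksquare$

\medskip
We will use one estimate several times. By concavity, $1-e^{-y/2}\ge0.39\min\{1,y\}$. Suppose that $\varepsilon$ is as in Lemma \ref{lem:cancel} and that $1\le R\le2^{m+1}$. Then $x\ge0.195\min\{1,\kappa\theta\sqrt R\}$, and therefore
\begin{equation}
p\ge0.16\min\{1,\kappa\theta\sqrt R\}. \label{eq:plow}
\end{equation}

Fifth, we note the familiar sensitivity of the GHZ phase.

\begin{lemma}\label{lem:ghz}
For any class of single-qubit protocols and any $r$, the floors in $\DT$ and $\DHS$ are at least $\mu_1/3$. For projective protocols, pure misalignment suffices.
\end{lemma}
\textbf{Proof.} Let $v=\min\{\theta,1/k\}$ and $U_\pm=e^{\mp iv\sigma_3/2}$. Conjugating both $\GHZ$ and all effects by $U_\pm$ on each qubit changes no probability. This error has size at most $\theta$, because $U_\pm$ moves every qubit state by at most $v$ in trace norm. The two rotated GHZ states are thus confusable. They are pure, and both distances between them equal $\sin kv\ge2\mu_1/3$. Apply Lemma \ref{lem:two}. $\blacksquare$

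\medskip
Sixth, we bound the bias of the Pauli scheme.

\begin{lemma}\label{lem:bias}
For every error map of size $\theta$,
\begin{equation}
\E L_N=\rho+\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}B_S(\rho),
\end{equation}
where the linear maps $B_S$ satisfy $\|B_S(M)\|_2\le(\sqrt3\,\theta)^{|S|}\|M\|_2$. In particular, $\|\E L_N-\rho\|_2\le\beta\|\rho\|_2\le\beta$.
\end{lemma}
\textbf{Proof.} For $P\in\{0,1,2,3\}^k$ write $\sigma_P=\bigotimes_j\sigma_{P_j}$ and $x_P=\Tr[\rho\sigma_P]$. Let $\mathrm{supp}\,P=\{j:P_j\ne0\}$. By (\ref{eq:L}), $\Tr[\sigma_P\,\E L_N]$ is the average of
\[
\Tr\Bigl[\rho\bigotimes_{j\in\mathrm{supp}\,P}A_j(b)\Bigr]
\]
over the settings $b$ that agree with $P$ on its support. Write $A_j(b)=\sigma_{b_j}+\sum_{\nu=0}^3e_{j,\nu}(b)\sigma_\nu$. By (\ref{eq:close}), the vector $e_j(b)\in\mathbb R^4$ has Euclidean norm at most $\theta$.

Expand the tensor product according to the set $S$ of factors in which the error term is taken. The empty set gives $x_P$. A nonempty $S$ contributes only if $S\subseteq\mathrm{supp}\,P$, and then it gives
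\begin{equation}
\Tr[\sigma_PB_S(\rho)]=\sum_{Q\in\{0,1,2,3\}^S}\bar e_S(P)_Q\;x_{(Q,P_{S^c})}. \label{eq:BS}
\end{equation}
Here $\bar e_S(P)$ is the average of $\bigotimes_{j\in S}e_j(b)$ over the same settings, so its norm is at most $\theta^{|S|}$. By the Cauchy--Schwarz inequality, the square of (\ref{eq:BS}) is at most $\theta^{2|S|}\sum_Q|x_{(Q,P_{S^c})}|^2$. Each $P_{S^c}$ arises from exactly $3^{|S|}$ strings $P$ whose support contains $S$. Summing over $P$ and using $\sum_P|x_P|^2=d\|\rho\|_2^2$ proves the bound on $B_S$. The same calculation applies to any matrix $M$ in place of $\rho$. Summing over $S$ gives $\beta$. $\blacksquare$

\medskip
Seventh, we collect standard facts about the statistical error and the projection; compare \cite{STM,GKKT,ADLY1}.

\begin{lemma}\label{lem:stat}
In both the Pauli and the tetrahedral scheme, $\|L_N-\E L_N\|_2\le\delta_N$ with probability at least $1-\alpha$. Moreover,
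\begin{align}
\|\ENM-\rho\|_2&\le\|L_N-\rho\|_2,\label{eq:pr2}\\
\DT(\ENM,\rho)&\le\|L_N-\rho\|_1.\label{eq:pr1}
\end{align}
\end{lemma}
\textbf{Proof.} $L_N$ is the average of $N$ independent matrices of Frobenius norm $5^{k/2}$. Thus $\E\|L_N-\E L_N\|_2\le\sqrt{5^k/N}$, and changing one outcome changes this norm by at most $2\cdot5^{k/2}/N$. The bounded differences inequality \cite{BLM} bounds the probability of exceeding the mean by $y$ by $\exp(-Ny^2/(2\cdot5^k))$. This proves the first claim.

Inequality (\ref{eq:pr2}) holds for any Euclidean projection onto a closed convex set. The projection is the positive part $(L_N-\lambda I)_+$, where $\lambda\ge0$ is chosen to give trace one \cite{SGS,GKKT}. Hence $\frac12\|\ENM-L_N\|_1$ equals the sum of the moduli of the negative eigenvalues of $L_N$. If $\Pi$ projects onto their eigenspaces, this sum is at most $\Tr[\Pi(\rho-L_N)]\le\frac12\|\rho-L_N\|_1$. The triangle inequality gives (\ref{eq:pr1}). $\blacksquare$

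\medskip
We now combine the lemmas.

\textbf{Proof} (Theorem \ref{th:enm}). Lemmas \ref{lem:bias} and \ref{lem:stat} give (\ref{eq:hs}). The trace distance is the sum of the positive eigenvalues of $\rho-\ENM$. The $s$ largest of these contribute at most $\sqrt s\,\|\rho-\ENM\|_2$. Since $\rho-\ENM\le\rho$, Weyl's monotonicity bounds the rest by $\tail_s(\rho)$. Exchanging the two states completes the proof. $\blacksquare$

\medskip
\textbf{Proof} (Theorem \ref{th:floor}). By convexity, $e^{\sqrt3y}-1\le3y$ for $0\le y\le1/3$. Hence $\beta\le3k\theta$ when $k\theta\le1/3$. Letting $N\to\infty$ in Theorem \ref{th:enm} with $s=r$ gives each upper bound whenever that bound is below one. Otherwise it is trivial.

Lemma \ref{lem:ghz} gives the lower bound for $\DHS$, and for $\DT$ when $r=1$. For $r\ge2$ let $m=\lfloor\log_2(r-1)\rfloor$, so that $m\le k-1$ and $2^m+1\le r\le2^{m+1}$. By Lemma \ref{lem:cancel} with $\kappa=k$, the states $\rho_1$ and $\rho_{-1}$ are confusable. Equation (\ref{eq:plow}) gives $p\ge0.16\mu_r$. The claims follow from (\ref{eq:dist}), (\ref{eq:inf}) and Lemma \ref{lem:two}. $\blacksquare$

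\medskip
\textbf{Proof} (Theorem \ref{th:sic}). There is only one setting, so qubit $j$ is measured by one fixed POVM $\{E'_{j,z}\}$. Therefore $\E L_N=(\bigotimes_j\Lambda_j)(\rho)$, where
\[
\Lambda_j(M)=\sum_{z=1}^4\Tr[E'_{j,z}M]\,\frac{I+3\bm v_z\cdot\bm\sigma}2 .
\]
For the nominal effects $E_z$, this map is the identity. The four differences $E'_{j,z}-E_z$ sum to zero, so $\theta$-closeness implies that each has operator norm at most $\theta/2$. Each matrix $(I+3\bm v_z\cdot\bm\sigma)/2$ has trace norm $3$. Thus $\Lambda_j-\mathrm{id}$ has diamond norm at most $6\theta$. Expanding the tensor product gives $\|\E L_N-\rho\|_1\le(1+6\theta)^k-1$.

The first claim now follows from Lemma \ref{lem:stat} and $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$. For the floor, use $e^{6y}-1\le9y$ on $[0,1/9]$ and Lemma \ref{lem:ghz}. $\blacksquare$

\medskip
\textbf{Proof} (Corollary \ref{cor}). For any state $\omega$, the matrix $\rho_*-\omega$ has at most $s$ positive eigenvalues. Thus $\DT(\rho_*,\omega)$ is the maximum of $\Tr[\Pi(\rho_*-\omega)]$ over projectors of rank at most $s$. This is a $\sqrt s$-Lipschitz function of $\omega$ in the Frobenius norm.

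For the converse take $m=\min\{\lfloor\log_2s\rfloor,k-1\}$, $\kappa=k$ and $\rho_*=\rho_1$. The confusable states $\rho_1$ and $\rho_{-1}$ are at distances $0$ and $p\ge0.16\mu_s$ from the target. As in Lemma \ref{lem:two}, no error below $p/2$ can be guaranteed. $\blacksquare$

\section{Stronger protocols and weaker errors}\label{app:var}

We prove the four parts of Theorem \ref{th:var} in order.

\textbf{Proof} (a). Choose $m$ as in the proof of Theorem \ref{th:floor}, and let $\kappa=1$. When the last qubit of a copy is about to be measured, all $k$ axes have been chosen. Apply to this qubit the error of Lemma \ref{lem:cancel}. The probability of a complete record for the copy is the product of the probabilities of the protocol's choices and the Born probability of the resulting product effect. The latter is (\ref{eq:common}) for both $\rho_1$ and $\rho_{-1}$. The records thus have the same distribution. The argument of Lemma \ref{lem:two} and Eq.~(\ref{eq:plow}) finish the proof. $\blacksquare$

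\medskip
\textbf{Proof} (b). Let $K$ be the last $k-m$ qubits, so that $h(v)=h_u(\varphi)$ does not depend on $v$. Consider a product effect $\bigotimes_jE_j$ whose first $m$ factors are projective. The calculation in Lemma \ref{lem:X} shows that the off-diagonal part of $\rho_u$ contributes $(1-p)\,\mathrm{Re}[Ch_u(\varphi)]$, where $C=\prod_j\langle1|E_j|0\rangle$.

On each qubit in $K$, precede the measurement by the rotation and dephasing that multiply $\langle1|E_j|0\rangle$ by $te^{iv}$ and keep the diagonal of $E_j$. This channel moves every state by at most $|te^{iv}-1|\le\theta$ in trace norm, so the error is allowed. By (\ref{eq:key}), the contribution becomes $(1-p)(1-\varepsilon)\,\mathrm{Re}\,C$ for all $u$. Apply (\ref{eq:plow}) with $R=2^m$. $\blacksquare$

\medskip
\textbf{Proof} (c). For the lower bound take $m=\ell-1$ and $\kappa=k$. In Lemma \ref{lem:cancel}, $A_j$ then depends only on the axes of qubits $1,\dots,\ell-1$ and $j$. Apply (\ref{eq:plow}) with $R=2^\ell$.

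For the upper bound, note that $\bar e_S(P)$ in (\ref{eq:BS}) depends only on the entries of $P$ in a set of at most $\ell|S|$ qubits that contains $S$. So $B_S$ acts on a subsystem of dimension $d_S\le2^{\ell|S|}$ and is the identity elsewhere. For a pure input, the Schmidt decomposition shows that the output has rank at most $d_S^2$. By Lemma \ref{lem:bias} and convexity, $\|B_S(\rho)\|_1\le d_S(\sqrt3\,\theta)^{|S|}$ for every state. Therefore
\begin{equation}
\|\E L_N-\rho\|_1\le(1+\sqrt3\,2^\ell\theta)^k-1 .
\end{equation}
This is at most $3k\theta2^\ell$ whenever the latter is at most one. Apply Lemma \ref{lem:stat} and let $N\to\infty$. $\blacksquare$

\medskip
\textbf{Proof} (d), Pauli settings. Suppose first that $k\theta<\pi/2$. Use the states $\rho_u$ with $\varepsilon=\sin k\theta$ and $u=\pm i$. If a setting contains $\sigma_3$, the second term of (\ref{eq:prob}) vanishes, and no error is needed. Otherwise all $\varphi_j\in\{0,\pi/2\}$, so $g_m$ is real. If $e^{i\Phi}$ is real, then $F_u=(1-p)\cos\Phi$, again without any error. If $e^{i\Phi}$ is imaginary, rotate every axis by the angle $v$ of (\ref{eq:v}) with $\kappa=k$. Then $|v|\le\theta$, and the signal becomes $(1-p)|h(v)|\cos\Phi=0$.

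In every case the distribution is that of perfect measurements on $\rho_0$. Taking $m=k-1$, for which $\tau_0=I/d$, proves (\ref{eq:num}). For general $\theta$ and $r\ge2$, replace $\theta$ by $\min\{\theta,1/k\}$ and choose $m$ as in the proof of Theorem \ref{th:floor}. Since $\sin\mu_1\ge0.39\mu_1$, the bound $p\ge0.16\mu_r$ still holds. For $r=1$ use Lemma \ref{lem:ghz}. $\blacksquare$

\medskip
\textbf{Proof} (d), arbitrary axes. Rotations cannot change a signal to first order at its critical points, so we need a different pair of states. For $r<8$, Lemma \ref{lem:ghz} suffices. Otherwise let $m=\lfloor\log_2r\rfloor-3$ and $q=\lfloor(k-m)/3\rfloor\ge1$.

Choose three disjoint blocks of $q$ qubits among the last $k-m$. Let $\Phi_1$ and $\Phi_2$ be the sums of the $\varphi_j$ over the first and the second block, and put $\Phi_\pm=\Phi_1\pm\Phi_2$. Let $\Psi$ be the sum over all qubits outside these two blocks. Put $\gamma=\min\{q\theta,1/10\}$ and $\varepsilon=\gamma/10$. Misalignments within the blocks can shift $\Phi_+$ or $\Phi_-$ by up to $2\gamma$, or $\Psi$ by up to $\gamma$. Each such shift leaves the other two sums and $\varphi_1,\dots,\varphi_m$ fixed. Define
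\begin{align}
T&=2\cos\Phi_+(\cos\Psi+\sin\Psi)+\cos\Phi_-\cos\Psi,\\
G&=\mathrm{Re}\bigl[e^{i\Psi}g_m(e^{-2i\varphi_1},\dots,e^{-2i\varphi_m})\bigr],\\
X&=G\sin\Phi_- .
\end{align}
By Lemma \ref{lem:RS}, $|X|\le|G|\le1$.

Both $T$ and $X$ are linear combinations of the $\chi_a$. Their coefficients satisfy $\sum_a|T_a|=1+2\sqrt2<4$ and $\sum_a|X_a|=2^{(m-1)/2}$. In the second sum, the third block ensures that all $2^{m+2}$ monomials are distinct. Together, $T$ and $X$ involve $2^{m+2}+4\le r$ strings. Let $\rho^\pm$ be the states (\ref{eq:X}) with signals $\lambda(T\pm\varepsilon X)$ and diagonal $D_a=\lambda(|T_a|+\varepsilon|X_a|)$, where $\lambda$ normalizes the trace. They have rank at most $r$, and
\begin{equation}
\DT(\rho^+,\rho^-)\ge\frac x{4+x},\qquad x=\varepsilon2^{(m-1)/2}. \label{eq:mis}
\end{equation}
We measure $\rho^+$ without error. By Lemma \ref{lem:X}, it suffices to find for each $\varphi$ an allowed shift $\varphi'$ with
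\begin{equation}
(T-\varepsilon X)(\varphi')=(T+\varepsilon X)(\varphi). \label{eq:goal}
\end{equation}

Suppose that $|\cos\Psi|\ge1/10$. Put $y=\arctan(\varepsilon G/\cos\Psi)$, so that $|y|\le\gamma$. Then
\[
\cos\Phi_-\cos\Psi\pm\varepsilon G\sin\Phi_-=\frac{\cos\Psi}{\cos y}\cos(\Phi_-\mp y).
\]
Shifting $\Phi_-$ by $-2y$ therefore gives (\ref{eq:goal}).

Suppose instead that $|\cos\Psi|<1/10$. Whenever $|\Psi'-\Psi|\le\gamma$, we have $|\cos\Psi'|\le1/5$ and hence $|\cos\Psi'\pm\sin\Psi'|\ge3/4$. If $|\sin\Phi_+|\ge1/2$, vary $\Phi_+$ by up to $\gamma$ in each direction. Along this segment,
\[
|\partial T/\partial\Phi_+|\ge2\cdot\tfrac25\cdot\tfrac34>\tfrac14 .
\]
If $|\sin\Phi_+|<1/2$, vary $\Psi$ in the same way. Along that segment,
\[
|\partial T/\partial\Psi|\ge\sqrt3\cdot\tfrac34-1>\tfrac14 .
\]
In either case, $T(\varphi')-T(\varphi)$ is at least $\gamma/4$ at one end and at most $-\gamma/4$ at the other. The terms containing $X$ in (\ref{eq:goal}) total at most $2\varepsilon<\gamma/4$ in modulus. The intermediate value theorem gives a solution, and we take the first one on the segment.

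Thus $\rho^+$ and $\rho^-$ are confusable. Since $q\ge(k-m)/5\ge(k+1-\log_2r)/5$ and $2^m\ge r/16$, Eq.~(\ref{eq:mis}) and Lemma \ref{lem:two} prove the claim. $\blacksquare$

\section{Effect of random misalignment}\label{app:rand}

We use two known inequalities. An $L$-Lipschitz function of independent standard Gaussian variables exceeds its mean by $y$ with probability at most $e^{-y^2/(2L^2)}$ \cite{BLM}. For independent uniform signs $\epsilon_i$ and real $y_i$, we have $\E|\sum_i\epsilon_iy_i|\ge(\sum_iy_i^2/2)^{1/2}$ \cite{Szarek}.

\textbf{Proof} (Theorem \ref{th:rand}). For $b\in\{1,2\}^k$, let $\Phi_b$ be the nominal value of $\Phi$, and let $V_b$ be the sum of the $k$ error angles. The $V_b$ are independent Gaussians of variance $\nu^2=k\theta^2$, and $d\nu^2\le1/(4k)$. Call $b$ even or odd according to the number of its entries equal to $2$. Define
\begin{align}
y_b&=\tfrac12[\cos(\Phi_b+V_b)-\cos\Phi_b],\\
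\rho'&=\rho+d^{-1}\sum_{b\in\{1,2\}^k}y_b\sigma_b .
\end{align}
By (\ref{eq:prob}), perfect measurements on $\rho'$ reproduce the actual distribution in all $3^k$ settings.

We next show that $\rho'$ is positive with high probability. Since $\E\cos(\Phi_b+V_b)=e^{-\nu^2/2}\cos\Phi_b$, the matrix $\E\rho'$ is an equal mixture of $I/d$ and a dephased GHZ state. So $\E\rho'\ge I/(2d)$. The matrix $d(\rho'-\E\rho')$ is antidiagonal, and its operator norm is the largest modulus of an entry.

The real part of an entry is a signed sum of the $d/2$ centered variables $y_b-\E y_b$ with $b$ even. The imaginary part is such a sum with $b$ odd. Each sum is $\sqrt{d\nu^2/8}$-Lipschitz in the variables $V_b/\nu$. It therefore exceeds $1/\sqrt8$ in modulus with probability at most $2e^{-1/(2d\nu^2)}\le2e^{-2k}$. There are $d$ such sums up to sign. Hence $\|\rho'-\E\rho'\|\le1/(2d)$, and so $\rho'\ge0$, except with probability $2de^{-2k}\le2e^{-k}$.

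Finally let $Z=\|d^{-1}\sum_{b\ \mathrm{odd}}y_b\sigma_b\|_1$. This is the sum of the moduli of the imaginary parts of the entries of $\rho'-\rho$, so $Z\le2\DT(\rho',\rho)$. For odd $b$, the variables $y_b=\pm\frac12\sin V_b$ are independent and symmetric. Because $\nu^2\le1/8$,
\[
\E|\sin V_b|\ge\E\bigl[|V_b|-\tfrac16|V_b|^3\bigr]=\nu\sqrt{\tfrac2\pi}\bigl(1-\tfrac{\nu^2}3\bigr)\ge\tfrac34\nu .
\]
It follows that
\[
\E Z=\E\Bigl|\sum_{b\ \mathrm{odd}}y_b\Bigr|\ge\frac1{\sqrt2}\sqrt{\frac d2}\;\E|y_b|\ge\frac{3\sqrt d\,\nu}{16}.
\]
By $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$, the function $Z$ is $(\nu/2)$-Lipschitz in the $V_b/\nu$. Thus $Z\ge\sqrt d\,\nu/8$, except with probability $e^{-d/128}$. $\blacksquare$

\section{Floor for Clifford measurements}\label{app:cl}

\textbf{Proof} (Theorem \ref{th:cl}). Put $n=k-1-\lfloor(\log_2J)/(\ell+1)\rfloor\ge1$. For a bit string $a$, let $Z^a$ be the product of the $\sigma_3$ on the qubits where $a_j=1$. For a Clifford unitary $V$ and $y\in\mathbb F_2^n$, let $S_y=V(Z^y\otimes I)V^\dagger$. For each of the $J$ unitaries $U$, define the subspace
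\[
H_U=\{y:\ US_yU^\dagger\text{ is diagonal}\}.
\]

First we choose $V$ so that $\dim H_U\le\ell$ for all $U$. This is automatic if $n\le\ell$. Otherwise put $s=\ell+1$, and let $V$ be uniformly random. Any $s$ independent vectors $y$ then give, up to signs, a uniformly random list of $s$ independent commuting Pauli operators. For a given $U$, all $s$ vectors lie in $H_U$ with probability
\[
\prod_{i=0}^{s-1}\frac{2^k-2^i}{2^{2k-i}-2^i}\le2^{-sk+s(s-1)/2}.
\]
Each $s$-dimensional subspace has at least $2^{s(s-1)/2}$ ordered bases, so $\mathbb F_2^n$ has at most $2^{sn-s(s-1)/2}$ such subspaces. The probability that some $H_U$ has dimension above $\ell$ is thus at most $J2^{-s(k-n)}<1$. Fix a $V$ for which none does.

Second we construct the states. Put $\varepsilon=2^{-\ell}\theta$, $x=\varepsilon2^{n/2-1}$ and $p=x/(1+x)$. On $\mathbb F_2^n$ define the balanced function $f(a)=(-1)^{a_n}c_{(a_1,\dots,a_{n-1})}$. By Lemma \ref{lem:RS}, its Fourier coefficients have the form
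\[
2^{-n}\sum_af(a)(-1)^{a\cdot y}=2^{1-n/2}\gamma(y),\qquad|\gamma(y)|\le1 .
\]
Let $\pi_\pm(a)=(1-p)\delta_{a,0}+p2^{-n}(1\pm f(a))$, and let $\rho^\pm=V(\mathrm{diag}\,\pi_\pm\otimes I/2^{k-n})V^\dagger$. These states have trace distance $p$, and
\begin{equation}
\rho^\pm=\frac1d\Bigl[I+(1-p)\sum_{y\ne0}(1\pm\varepsilon\gamma(y))S_y\Bigr]. \label{eq:cl}
\end{equation}

Third we construct the errors. Fix $U$ and write $H=H_U$. Only the terms of (\ref{eq:cl}) with $y\in H$ affect the outcome. For these, $US_yU^\dagger=\pm Z^{a(y)}$ with a linear injective map $y\mapsto a(y)$. Choose $\dim H\le\ell$ output bits on which this map is bijective. For $\rho^\pm$, flip these bits according to a pattern $e$ drawn with probability
\begin{multline}
q_\pm(e)=(1-\theta)\delta_{e,0}\\
+\frac1{|H|}\Bigl[\theta\mp(1-\theta)\varepsilon\!\!\sum_{y\in H\setminus\{0\}}\!\!\gamma(y)(-1)^{e\cdot a(y)}\Bigr].
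\end{multline}
This is a probability distribution because $\varepsilon|H|\le\theta$, and it gives $e\ne0$ with probability at most $\theta$.

The flips multiply the term with $y\ne0$ by
\[
\sum_eq_\pm(e)(-1)^{e\cdot a(y)}=(1-\theta)(1\mp\varepsilon\gamma(y)).
\]
Its coefficient becomes $(1-p)(1-\theta)(1-\varepsilon^2\gamma(y)^2)$ for both signs, so $\rho^+$ and $\rho^-$ are confusable. By Lemma \ref{lem:two}, the floor is at least $p/2\ge\min\{1,x\}/4$. The choice of $n$ gives $x\ge2^{-\ell-2}\theta2^{k/2}J^{-1/(2\ell+2)}$. $\blacksquare$

\begin{thebibliography}{99}
\bibitem{STM} T. Sugiyama, P. S. Turner, and M. Murao, \emph{Precision-guaranteed quantum tomography}, Phys. Rev. Lett. \textbf{111}, 160406 (2013); arXiv:1306.4191.
\bibitem{GKKT} M. Gu\c{t}\u{a}, J. Kahn, R. Kueng, and J. A. Tropp, \emph{Fast state tomography with optimal error bounds}, arXiv:1809.11162.
\bibitem{dGK} C. de Gois and M. Kleinmann, \emph{User-friendly confidence regions for quantum state tomography}, arXiv:2308.01851.
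\bibitem{ADLY1} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, \emph{Pauli measurements are not optimal for single-copy tomography}, arXiv:2502.18170.
\bibitem{ADLY2} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, \emph{Pauli measurements are near-optimal for single-qubit tomography}, arXiv:2507.22001.
\bibitem{Rosset} D. Rosset, R. Ferretti-Sch\"obitz, J.-D. Bancal, N. Gisin, and Y.-C. Liang, Phys. Rev. A \textbf{86}, 062325 (2012).
\bibitem{Moroder} T. Moroder, M. Kleinmann, P. Schindler, T. Monz, O. G\"uhne, and R. Blatt, Phys. Rev. Lett. \textbf{110}, 180401 (2013).
\bibitem{Langford} N. K. Langford, New J. Phys. \textbf{15}, 035003 (2013).
\bibitem{vEBK} S. J. van Enk and R. Blume-Kohout, New J. Phys. \textbf{15}, 025024 (2013).
\bibitem{Brieger} R. Brieger, M. Heinrich, I. Roth, and M. Kliesch, \emph{Stability of classical shadows under gate-dependent noise}, Phys. Rev. Lett. \textbf{134}, 090801 (2025).
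\bibitem{ABCL} M. Aliakbarpour, V. Braverman, N.-H. Chia, and Y. Liu, \emph{Adversarially robust quantum state learning and testing}, in Proc. FOCS (2025).
\bibitem{LW} C. Lancien and A. Winter, \emph{Distinguishing multi-partite states by local measurements}, arXiv:1206.2884.
\bibitem{REK} J. \v{R}eh\'a\v{c}ek, B.-G. Englert, and D. Kaszlikowski, Phys. Rev. A \textbf{70}, 052321 (2004).
\bibitem{Stricker} R. Stricker \emph{et al.}, \emph{Experimental single-setting quantum state tomography}, PRX Quantum \textbf{3}, 040310 (2022).
\bibitem{GLN} A. Gilchrist, N. K. Langford, and M. A. Nielsen, Phys. Rev. A \textbf{71}, 062310 (2005).
\bibitem{Rudin} W. Rudin, Proc. Amer. Math. Soc. \textbf{10}, 855 (1959); H. S. Shapiro, Master's thesis, MIT (1951); M. J. E. Golay, IRE Trans. Inf. Theory \textbf{7}, 82 (1961).
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities} (Oxford University Press, 2013).
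\bibitem{SGS} J. A. Smolin, J. M. Gambetta, and G. Smith, Phys. Rev. Lett. \textbf{108}, 070502 (2012).
\bibitem{Szarek} S. J. Szarek, Studia Math. \textbf{58}, 197 (1976).
\end{thebibliography}

\end{document}
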